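# Exact moment conditions for quasi-likelihood change-point detection in multivariate time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diop and Kengne (2021) proposed a Wald-type change-point test and applied it, with four moments, to two classes of $m$-dimensional time series. We determine the exact moment order needed in each class. The processes are stationary and ergodic, the parameter is interior and identifiable, and the score is nondegenerate. The model functions and their first two derivatives in the parameter satisfy the usual Lipschitz and decay conditions in the past.

For count processes whose conditional mean is bounded away from zero, the critical order is $(3+\sqrt5)/2\approx2.618$. At this order the Poisson quasi-likelihood estimator is asymptotically normal and the test has the nominal asymptotic level. For every smaller order there is a Markov chain on which the test rejects a true null hypothesis with probability tending to one, whichever smooth variance function defines the quasi-likelihood.

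For causal processes with $m\ge2$, fitted by Gaussian quasi-likelihood under a lower bound on the determinant of the conditional covariance, the critical order is $2m$. Below it, the level can tend to one along a subsequence. Four moments are therefore not enough when $m\ge3$.

*Keywords:* change-point, quasi-likelihood, moment conditions, causal processes, integer-valued time series.

## 1 Introduction

Tests for a change of parameter go back to Page (1955). For dependent data, they are usually calibrated by a Brownian bridge limit, which is proved under a moment condition. Let $(Y_1,\dots,Y_n)$ be $m$-dimensional observations, real or integer valued, governed by a parameter in a compact set $\Theta\subset\mathbb R^d$. The hypotheses are:

- $\mathrm H_0$: the observations come from a stationary process $Y$ with parameter $\theta^*$.
- $\mathrm H_1$: they come from a stationary process $Y^{(1)}$ with parameter $\theta_1^*$ up to a time $t^*$, and from a stationary process $Y^{(2)}$ with parameter $\theta_2^*\ne\theta_1^*$ afterwards.

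Diop and Kengne (2021) compare the minimum contrast estimators computed before and after each candidate date, following Doukhan and Kengne (2015); see also Lee *et al.* (2003). They apply the test to causal processes with the Gaussian quasi-maximum likelihood estimator (QMLE) and to count processes with the Poisson QMLE. Both applications assume four moments.

For causal processes, this condition comes from Bardet and Wintenberger (2009). Comte and Lieberman (2003) had used eight moments for BEKK models, whereas Francq and Zakoïan (2004) impose no moment condition on the observations of a univariate GARCH process. The closest negative results concern particular models. Avarucci *et al.* (2013) showed that moments of the observations matter for the score of the BEKK-ARCH(1) model. Hall and Yao (2003) obtained non-Gaussian limits for GARCH models whose noise has no fourth moment.

For count processes, Ahmad and Francq (2016) and Aknouche *et al.* (2018) assume that the information matrices exist. Diop and Kengne (2020) assume this together with more than three moments, and Diop and Kengne (2021) derive it from four moments. To our knowledge, the smallest sufficient order was not known for either class.

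This paper makes the following contributions.

1. We obtain the Brownian bridge limit for a general contrast under a one-sided domination condition. It does not require the derivatives to be integrable uniformly on $\Theta$.
2. For the causal class of Section 3 with $m\ge2$, the order $2m$ is sufficient and no smaller order is. For $m\ge3$, this gives counterexamples to the conclusions of Section 3 of Diop and Kengne (2021) and to Theorem 2 of Bardet and Wintenberger (2009). Numbering refers to the arXiv versions.
3. For the count class of Section 4, the order four can be lowered to $r_*=(3+\sqrt5)/2$, the square of the golden ratio. No choice of a smooth variance function lowers it further. For $2\le r<r_*$, we also find the exact worst-case exponent in the rate of the Poisson QMLE.

Section 2 gives the assumptions, the statistic and the general limit theorem. Sections 3 and 4 treat causal processes and count processes. The proofs are gathered in Section 5.

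## 2 General procedure under one-sided domination

### 2.1 Assumptions

We use the following notation.

- $\|\cdot\|$ is the Euclidean or operator norm, $\|g\|_\Theta=\sup_{\theta\in\Theta}\|g(\theta)\|$, and $\nabla$ is differentiation in $\theta$.
- $T_{\ell,\ell'}=\{\ell,\dots,\ell'\}$ and $\operatorname{av}_TX=|T|^{-1}\sum_{t\in T}X_t$.
- $\mathcal F_t=\sigma(Y_s,\,s\le t)$.

Under $\mathrm H_0$, the process $Y$ is always stationary and ergodic, and $\theta^*$ is interior to $\Theta$. Fix $\rho_0\in(0,1]$ such that the closed ball with centre $\theta^*$ and radius $2\rho_0$ lies in the interior of $\Theta$.

A *stationary functional* is a sequence of the form $X_t=g(Y_t,Y_{t-1},\dots)$. A sequence $(\epsilon_t)_{t\ge1}$ of finite nonnegative random variables is *negligible* if, for every $\varepsilon>0$, there is a stationary functional $X_t\ge0$ with $\mathbb EX_0\le\varepsilon$ such that, almost surely, $\epsilon_t\le X_t$ for all large $t$. Sequences tending to zero a.s. are negligible. Negligibility is preserved by sums and by changing finitely many terms.

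The contrast on a segment $T$ is $\sum_{t\in T}\widehat\varphi_t(\theta)$, where $\widehat\varphi_t$ depends on $Y_1,\dots,Y_t$. Let $\widehat\theta(T)$ be any measurable minimizer on $\Theta$, and $\widehat\theta_n=\widehat\theta(T_{1,n})$. The function $\widehat\varphi_t$ approximates a stationary functional $\varphi_t$, and both are twice continuously differentiable in $\theta$. Put
$$S_t=\nabla\varphi_t(\theta^*),\qquad \widehat S_t=\nabla\widehat\varphi_t(\theta^*),\qquad F=\mathbb E\nabla^2\varphi_0(\theta^*),\qquad G=\mathbb E S_0S_0^\top .$$

**(B1)** For $\theta\neq\theta^*$, $\mathbb E[\varphi_0(\theta)-\varphi_0(\theta^*)]\in(0,\infty]$. Moreover, $\mathbb E(S_t\mid\mathcal F_{t-1})=0$ and $F$ is positive definite.

**(B2)** There is an integrable stationary functional $W_t\ge\rho_0^{-2}$ with the following property. Almost surely, for $\psi=\varphi_t$ and all $t$, and for $\psi=\widehat\varphi_t$ and all large $t$, we have $\|\nabla\psi(\theta^*)\|\le W_t$ and
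$$\psi(\theta^*+h)-\psi(\theta^*)-h^\top\nabla\psi(\theta^*)\ge-W_t\|h\|^2\qquad\text{if }\theta^*+h\in\Theta,$$
$$\|\nabla^2\psi(\theta^*+h)\|\le W_t\qquad\text{if }W_t\|h\|^2\le1 .$$

**(B3)** For every $L$, the sequence $\mathbf 1_{\{W_t\le L\}}\big(\|\widehat\varphi_t-\varphi_t\|_\Theta+\|\nabla^2\widehat\varphi_t-\nabla^2\varphi_t\|_\Theta\big)$ is negligible. Moreover, $\sum_{t\le n}\|\widehat S_t-S_t\|=o(\sqrt n)$ a.s.

By (B2), the expectations in (B1) are well defined. The Hessian is controlled only on a ball of random radius $W_t^{-1/2}$. Outside this ball, only a lower bound on the contrast is required.

### 2.2 Test statistic and asymptotic results

Define
$$\widehat F(T)=\operatorname{av}_T\nabla^2\widehat\varphi_t(\widehat\theta(T)),\qquad \widehat G(T)=\operatorname{av}_T\nabla\widehat\varphi_t(\widehat\theta(T))\nabla\widehat\varphi_t(\widehat\theta(T))^\top .$$
Throughout the paper, $u_n$ and $v_n$ are arbitrary integer sequences that tend to infinity and are $o(n)$. The statistic of Diop and Kengne (2021) is
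$$\widehat Q_n=\max_{v_n\le k\le n-v_n}\widehat Q_{n,k},\qquad \widehat Q_{n,k}=\frac1nD_k^\top\widehat\Omega D_k,$$
where
$$D_k=\frac{k(n-k)}n\big(\widehat\theta(T_{1,k})-\widehat\theta(T_{k+1,n})\big),\qquad \widehat\Omega=\frac12\sum_{T\in\{T_{1,u_n},\,T_{u_n+1,n}\}}\widehat F(T)\widehat G(T)^{-1}\widehat F(T).$$
The Moore–Penrose inverse is used if $\widehat G(T)$ is singular.

**Theorem 2.1.** *Under $\mathrm H_0$, assume (B1)–(B3) and $\mathbb E\|S_0\|^2<\infty$. Then*
$$\sqrt n(\widehat\theta_n-\theta^*)\xrightarrow{\ \mathcal D\ }\mathcal N(0,F^{-1}GF^{-1}).\tag{2.1}$$
*If $G$ is nonsingular, then also*
$$\widehat Q_n\xrightarrow{\ \mathcal D\ }\sup_{0\le\tau\le1}\|B_d(\tau)\|^2,\tag{2.2}$$
*where $B_d$ is a standard $d$-dimensional Brownian bridge.*

The test rejects $\mathrm H_0$ when $\widehat Q_n$ exceeds a fixed quantile of this limit.

## 3 Critical moment order for multidimensional causal processes

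Consider a stationary ergodic solution of
$$Y_t=M_{\theta^*}(Y_{t-1},Y_{t-2},\dots)\,\xi_t+f_{\theta^*}(Y_{t-1},Y_{t-2},\dots).$$
Here $M_\theta$ is an $m\times p$ matrix, and we set $H_\theta=M_\theta M_\theta^\top$. The $\xi_t$ are i.i.d. and centred with identity covariance, and $\xi_t$ is independent of $\mathcal F_{t-1}$.

For any model function $\Psi_\theta$, write
$$\Psi_t(\theta)=\Psi_\theta(Y_{t-1},Y_{t-2},\dots),\qquad \widehat\Psi_t(\theta)=\Psi_\theta(Y_{t-1},\dots,Y_1,0,\dots).$$
The Gaussian contrast is
$$\varphi_t=(Y_t-f_t)^\top H_t^{-1}(Y_t-f_t)+\log\det H_t,$$
and $\widehat\varphi_t$ is defined in the same way from $\widehat f_t$ and $\widehat H_t$.

**Assumption L($\Psi$).** The map $\theta\mapsto\Psi_\theta(y)$ is twice continuously differentiable. For $i=0,1,2$, we have $\|\nabla^i\Psi_\theta(0)\|_\Theta<\infty$ and
$$\|\nabla^i\Psi_\theta(y)-\nabla^i\Psi_\theta(y')\|_\Theta\le\sum_{k\ge1}\alpha_k^{(i)}\|y_k-y'_k\|,$$
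where $\alpha^{(0)}_k+\alpha_k^{(1)}=O(k^{-\gamma})$ for some $\gamma>3/2$, and $\sum_k\alpha_k^{(2)}<\infty$.

**(AC1)** L($f$) and L($M$) hold, and $\det H_\theta(y)\ge\underline H>0$ for all $\theta$ and $y$.

**(AC2)** If $(f_0,H_0)(\theta)=(f_0,H_0)(\theta^*)$ a.s., then $\theta=\theta^*$. If the derivative of $(f_0,H_0)$ at $\theta^*$ in a direction $u$ vanishes a.s., then $u=0$. Here the subscript is the time $t=0$.

Let $\Theta(r)$ be the set of $\theta$ at which the Lipschitz coefficients of $f_\theta$ and $M_\theta$ satisfy
$$\sum_k\alpha_k^{(0)}(f_\theta)+(\mathbb E\|\xi_0\|^r)^{1/r}\sum_k\alpha_k^{(0)}(M_\theta)<1,$$
with $\mathbb E\|\xi_0\|^r<\infty$. If $\theta^*\in\Theta(r)$ for some $r\ge1$, there is a unique causal stationary ergodic solution with $\mathbb E\|Y_0\|^r<\infty$ (Bardet and Wintenberger (2009), Proposition 1, based on Doukhan and Wintenberger (2008)).

**Theorem 3.1.** *Under $\mathrm H_0$, assume (AC1), (AC2), $\mathbb E\|\xi_0\|^4<\infty$ and $\mathbb E\|Y_0\|^{2m}<\infty$. Then $G$ is finite and (2.1) holds. If $G$ is nonsingular, (2.2) holds.*

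For $m\ge2$, both moment conditions follow from $\theta^*\in\Theta(2m)$. The next theorem shows that this order cannot be reduced.

**Theorem 3.2.** *Let $m\ge2$ and $2\le r<2m$. In each case below, there is a Markov model with $d=1$ that satisfies (AC1), (AC2) and $\Theta\subset\Theta(r)$, and has the stated properties under $\mathrm H_0$.*

*(i) For every $c>0$, $\limsup_n\mathbb P(\widehat Q_n>c)=1$. Moreover, there is no deterministic sequence $(c_n)$ for which $c_n(\widehat\theta_n-\theta^*)$ has a nondegenerate normal limit.*

*(ii) If $r<m$, then $\widehat Q_n\to\infty$ in probability.*

In these examples $\partial f_\theta/\partial\theta$ never vanishes, and $H_\theta(y)$ is free of $\theta$ and Lipschitz in $y_1y_1^\top$. With $r=4$, they therefore satisfy all the conditions in Section 3 of Diop and Kengne (2021) and in Theorem 2 of Bardet and Wintenberger (2009). Under those conditions, the level can tend to one along a subsequence when $m\ge3$, and along the whole sequence when $m\ge5$.

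The discrepancy comes from the bound $\|H^{-1}\|\le\underline H^{-1/m}$ in Lemma 1 of Bardet and Wintenberger (2009). For $m\ge2$, the determinant condition gives only $\|H^{-1}\|\le\|H\|^{m-1}/\underline H$. Models whose smallest conditional eigenvalue is bounded away from zero are not affected. Theorem 3.1 does not cover the variant of the class in which only $H_\theta$, and not $M_\theta$, satisfies a Lipschitz condition.

## 4 Critical moment order for multivariate count processes

### 4.1 Model and sufficient conditions

Let $Y$ take values in $\mathbb N_0^m$, with
$$\mathbb E(Y_t\mid\mathcal F_{t-1})=\lambda_t(\theta^*),\qquad\lambda_t(\theta)=f_\theta(Y_{t-1},Y_{t-2},\dots).$$
The conditional law is otherwise arbitrary.

A *variance function* is a twice continuously differentiable map $V:(0,\infty)\to(0,\infty)$. Its quasi-likelihood contrast (Wedderburn (1974)) is
$$\varphi_t(\theta)=\sum_{i=1}^mq\big(Y_{t,i},\lambda_{t,i}(\theta)\big),\qquad q(y,\lambda)=\int_1^\lambda\frac{u-y}{V(u)}\,du .$$
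The function $\widehat\varphi_t$ is defined in the same way from $\widehat\lambda_t(\theta)=f_\theta(Y_{t-1},\dots,Y_1,0,\dots)$.

**(MOD1)** L($f$) holds, and every component of $f_\theta(y)$ is at least $\underline c>0$.

**(MOD2)** If $\lambda_0(\theta)=\lambda_0(\theta^*)$ a.s., then $\theta=\theta^*$. If the derivative of $\lambda_0$ at $\theta^*$ in a direction $u$ vanishes a.s., then $u=0$.

**(V)** The functions $u/V(u)$ and $u|V'(u)|/V(u)$ are bounded on $[\underline c,\infty)$.

Condition (V) covers the Poisson contrast $V(u)=u$, the negative binomial contrasts $V(u)=u+u^2/s$ and the exponential contrast $V(u)=u^2$. Set
$$r_*=\frac{3+\sqrt5}2,\qquad \mu(r)=\Big(1-\frac1r\Big)\Big(1-\frac1{2r}\Big).$$
On $[2,r_*]$, the function $\mu$ increases from $3/8$ to $1/2$.

**Theorem 4.1.** *Under $\mathrm H_0$, assume (MOD1), (MOD2), (V) and $\mathbb E\|Y_0\|^r<\infty$.*

*(i) If $r\ge r_*$, then $G$ is finite and (2.1) holds. If in addition $G$ is nonsingular, (2.2) holds.*

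*(ii) If $2\le r<r_*$, then $\widehat\theta_n-\theta^*=O_P(n^{-\mu(r)})$.*

For $V(u)=u$, part (i) gives Theorem 4.3 of Diop and Kengne (2021) with $r_*$ in place of four. The gain has two sources. First, positivity of the conditional mean limits the size of its gradient, by the inequality of Glaeser (1963). Second, the ratio $Y_{t,i}/\lambda_{t,i}(\theta^*)$ has conditional mean one, so it can multiply any function of the past without changing its expectation.

### 4.2 A lower bound for all variance functions

**Theorem 4.2.** *Let $m\ge1$ and $2<\kappa<r_*$. There is a model with $d=1$ satisfying (MOD1) and (MOD2), with $\alpha_1^{(0)}=1/2$ and no dependence on lags $k\ge2$, such that $Y$ is a uniformly ergodic Markov chain and $\mathbb E\|Y_0\|^r<\infty$ for all $r<\kappa$. In this model, under $\mathrm H_0$ and for every variance function $V$:*

*(i) $n^{\mu(\kappa)}|\widehat\theta_n-\theta^*|$ and its reciprocal are $O_P(1)$, so that $\sqrt n\,|\widehat\theta_n-\theta^*|\to\infty$ in probability;*

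*(ii) $\widehat Q_n\to\infty$ in probability.*

Thus $r_*$ is the exact threshold, even for uniformly ergodic chains. Letting $\kappa\downarrow r$ shows that the exponent $\mu(r)$ in Theorem 4.1(ii) cannot be increased.

These statements concern the whole class, and a particular submodel may need fewer moments. They do not cover contrasts with additional weights that depend on the past, such as those of Ling (2007).

### 4.3 Behaviour under the alternative

The test remains consistent at the critical order in both classes.

**Proposition 4.3.** *Under $\mathrm H_1$, let $t^*=\lfloor n\tau^*\rfloor$ with $0<\tau^*<1$. Suppose that both regimes satisfy the assumptions of Theorem 3.1, or that both satisfy those of Theorem 4.1(i), with nonsingular $G$. Then $\widehat Q_n\to\infty$ in probability.*

## 5 Proofs of the main results

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $X_n=O_P(r_n)$ when $\lim_{A\to\infty}\limsup_n\mathbb P(\|X_n\|>Ar_n)=0$; the sequence $r_n$ may be random.

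### 5.1 Proof of the results of Section 2

Let $\mathcal I_n$ be the family of segments of $T_{1,n}$ that contain $1$ or $n$ and have length at least $\min(u_n,v_n)$. If $(X_t)$ is an integrable stationary functional and $(\epsilon_t)$ is negligible, then
$$\max_{T\in\mathcal I_n}\|\operatorname{av}_TX-\mathbb EX_0\|=o_P(1),\qquad\max_{T\in\mathcal I_n}\operatorname{av}_T\epsilon=o_P(1).\tag{5.1}$$
For segments containing $1$, the first relation is the ergodic theorem. For segments containing $n$, shift time by $n$ and apply the ergodic theorem backwards. The second relation follows from the first and the definition of negligibility.

Write $h_T=\widehat\theta(T)-\theta^*$.

**Lemma 5.1.** *Assume (B1)–(B3).*

*(i) $\max_{T\in\mathcal I_n}\|h_T\|=o_P(1)$.*

*(ii) With probability tending to one, $\|h_T\|\le C\|\operatorname{av}_T\widehat S\|$ for all $T\in\mathcal I_n$.*

*(iii) If $\mathcal J_n\subset\mathcal I_n$ and $\max_{T\in\mathcal J_n}\max_{t\in T}W_t\|h_T\|^2=o_P(1)$, then $\operatorname{av}_T\nabla^2\widehat\varphi_t(\theta^*+sh_T)=F+o_P(1)$, uniformly in $T\in\mathcal J_n$ and $s\in[0,1]$.*

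**Proof.** (i) We adapt the argument of Wald (1949). Let $\Delta_t(\theta)=\varphi_t(\theta)-\varphi_t(\theta^*)$, and define $\widehat\Delta_t$ likewise. By (B2), $\Delta_t\ge-CW_t$ on $\Theta$, and the same holds for $\widehat\Delta_t$ when $t$ is large.

Fix $\theta\ne\theta^*$, and let $U_j$ be the open ball of $\Theta$ with centre $\theta$ and radius $1/j$. Put
$$X_t^{(j)}=\begin{cases}\min\big(j,\inf_{U_j}\Delta_t\big)&\text{if }W_t\le j,\\-CW_t&\text{otherwise.}\end{cases}$$
These variables are integrable and increase to $\Delta_t(\theta)$ as $j\to\infty$. By (B1), $\mathbb EX_0^{(j)}>0$ for some $j$. By (B3), there is a negligible sequence such that
$$\inf_{U_j}\widehat\Delta_t\ge X_t^{(j)}-\epsilon_t .\tag{5.2}$$
By (5.1), with probability tending to one, $\operatorname{av}_T\widehat\Delta_t>0$ on $U_j$ for all $T\in\mathcal I_n$. No minimizer then lies in $U_j$. The complement of any open neighbourhood of $\theta^*$ is covered by finitely many such balls, which proves (i).

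(ii) For $0<\rho\le\rho_0$, put
$$\omega_t(\rho)=\begin{cases}\sup_{\|h\|\le\rho}\|\nabla^2\varphi_t(\theta^*+h)-\nabla^2\varphi_t(\theta^*)\|&\text{if }W_t\rho^2\le1,\\2W_t&\text{otherwise.}\end{cases}$$
Then $\omega_t(\rho)\le2W_t$, and dominated convergence gives $\mathbb E\omega_0(\rho)\to0$ as $\rho\to0$. For fixed $\rho$, there is a negligible sequence such that, for all $\|h\|\le\rho$,
$$\widehat\Delta_t(\theta^*+h)\ge h^\top\widehat S_t+\tfrac12h^\top\nabla^2\varphi_t(\theta^*)h-\big(\omega_t(\rho)+\epsilon_t\big)\|h\|^2 .$$
When $W_t\rho^2\le1$, this follows from Taylor's formula and (B3). Otherwise it follows from the lower bound in (B2). The finitely many exceptional indices in (B2) are absorbed in $\epsilon_t$, because each $\widehat\varphi_t$ is $C^2$.

Choose $\rho$ with $\mathbb E\omega_0(\rho)<\lambda_{\min}(F)/8$, take $h=h_T$, and average over $T$. By (i) and (5.1), with probability tending to one,
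$$0\ge h_T^\top\operatorname{av}_T\widehat S+\tfrac14\lambda_{\min}(F)\|h_T\|^2\qquad\text{for all }T\in\mathcal I_n .$$
This proves (ii).

(iii) Distinguishing the same two cases, we get
$$\|\nabla^2\widehat\varphi_t(\theta^*+h)-\nabla^2\varphi_t(\theta^*)\|\le\omega_t(\rho)+\epsilon_t\qquad\text{if }\|h\|\le\rho\text{ and }W_t\|h\|^2\le1 .$$
Average over $T$, use (i) and (5.1), and let $\rho\to0$. ∎

#### 5.1.1 Proof of Theorem 2.1

Let $\Sigma(T)=\sum_{t\in T}S_t$. Fix $\tau\in(0,1)$, and let $\mathcal J_n$ consist of $T_{1,u_n}$ and the segments of $\mathcal I_n$ of length at least $\tau n$.

Doob's inequality, (B3) and Lemma 5.1(ii) give $h_T=O_P(|T|^{-1/2})$ uniformly on $\mathcal J_n$. Since $W_0$ is integrable, $\max_{t\le n}W_t=o(n)$ a.s. Hence $\max_{t\in T}W_t=o_P(|T|)$ uniformly on $\mathcal J_n$, and Lemma 5.1(iii) applies. The first-order condition reads $0=\operatorname{av}_T\widehat S+(F+o_P(1))h_T$, so that
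$$|T|\,h_T=-F^{-1}\Sigma(T)+o_P(\sqrt n)\tag{5.3}$$
uniformly on $\mathcal J_n$.

On the segments with $|T|<\tau n$, Lemma 5.1(ii) bounds both $|T|\,\|h_T\|$ and $\|F^{-1}\Sigma(T)\|$ by
$$C\max_{T\in\mathcal I_n,\ |T|<\tau n}\|\Sigma(T)\|+o_P(\sqrt n).$$
By Doob's inequality, applied to the first and to the last $\lceil\tau n\rceil$ terms, this maximum has second moment at most $C\tau n$. Letting $\tau\to0$ shows that (5.3) holds uniformly on $\mathcal I_n$. Therefore
$$D_k=-F^{-1}\Big(\Sigma(T_{1,k})-\frac kn\Sigma(T_{1,n})\Big)+o_P(\sqrt n),\tag{5.4}$$
uniformly in $v_n\le k\le n-v_n$.

Now let $T$ be $T_{1,u_n}$ or $T_{u_n+1,n}$. Lemma 5.1(iii) gives $\widehat F(T)\to F$ in probability. With probability tending to one, and apart from the exceptional indices in (B2), whose contribution vanishes,
$$\|\nabla\widehat\varphi_t(\widehat\theta(T))-S_t\|\le\|\widehat S_t-S_t\|+W_t\|h_T\|,\qquad t\in T .$$
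The average of the squares of the first term is $o(1)$ by (B3). For the second term, it is at most $\max_{t\in T}W_t\|h_T\|^2\operatorname{av}_TW=o_P(1)$. Hence $\widehat G(T)\to G$ in probability, and $\widehat\Omega\to FG^{-1}F$ if $G$ is nonsingular.

Finally, $n^{-1/2}\Sigma(T_{1,\lfloor n\cdot\rfloor})$ converges weakly to a Brownian motion with covariance $G$. This is the invariance principle for stationary ergodic square integrable martingale differences (Billingsley (1968), Theorem 23.1). Then (2.1) follows from (5.3), and (2.2) follows from (5.4) and $v_n=o(n)$. ∎

### 5.2 Bounds common to the two classes

Take the same coefficients $\alpha_k^{(i)}$ for all the model functions involved, and let $\alpha_k=\alpha_k^{(0)}+\alpha_k^{(1)}+\alpha_k^{(2)}$. Define
$$Z_t=1+\sum_{k\ge1}\alpha_k\|Y_{t-k}\|,\qquad\delta_t=\sum_{k\ge t}\big(\alpha_k^{(0)}+\alpha_k^{(1)}\big)\|Y_{t-k}\|,\qquad\delta'_t=\sum_{k\ge t}\alpha_k\|Y_{t-k}\| .$$
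The variable $Z_t$ is $\mathcal F_{t-1}$-measurable and has a moment of order $r\ge1$ whenever $Y_0$ does. Under L($\Psi$),
$$\|\nabla^i\Psi_t\|_\Theta+\|\nabla^i\widehat\Psi_t\|_\Theta\le CZ_t,\qquad\|\nabla^i(\widehat\Psi_t-\Psi_t)\|_\Theta\le\begin{cases}\delta_t,&i\le1,\\ \delta_t',&i=2.\end{cases}\tag{5.5}$$
The sequence $(\delta'_t)$ is negligible, since $\delta_t'\le\sum_{k\ge J}\alpha_k\|Y_{t-k}\|$ for $t\ge J$. Summation by parts gives
$$\delta_t\le\Lambda t^{1-\gamma},\qquad\Lambda=C\sup_{N\ge1}\frac1N\sum_{j=0}^{N-1}\|Y_{-j}\|<\infty\quad\text{a.s.}\tag{5.6}$$
If $W_t\ge0$ is stationary and integrable, then $\sum_tt^{1/2-\gamma}W_t<\infty$ a.s. Kronecker's lemma yields
$$\sum_{t\le n}W_t\delta_t=o(\sqrt n)\quad\text{a.s.}\tag{5.7}$$

### 5.3 Proof of the results of Section 3

#### 5.3.1 Proof of Theorem 3.1

We check the assumptions of Theorem 2.1. Put
$$K_t=Z_t^m,\qquad A_t=H_t(\theta^*)^{-1/2},\qquad e_t=A_t\big(Y_t-f_t(\theta^*)\big),$$
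and define $\widehat A_t$ and $\widehat e_t$ likewise. Then $\|e_t\|\le\|\xi_t\|$. The determinant bound and (5.5) give
$$\|H_t^{-1/2}\|_\Theta+\|\widehat H_t^{-1/2}\|_\Theta\le CZ_t^{m-1}.\tag{5.8}$$

*Condition (B2).* Let $g(x,N)=x^\top(NN^\top)^{-1}x+\log\det(NN^\top)$. Then
$$\varphi_t(\theta)=\log\det H_t(\theta^*)+g\big(x(\theta),N(\theta)\big),\qquad x=A_t(Y_t-f_t),\quad N=A_tM_t .\tag{5.9}$$
At $\theta^*$ we have $x=e_t$ and $NN^\top=I$. By (5.5) and (5.8), the first two derivatives of $(x,N)$ are bounded by $CK_t$.

Consider the convex region $\mathcal R_t$ defined by $\|x-e_t\|\le1$ and $\|N-N(\theta^*)\|\le1/2$. There the singular values of $N$ lie in $[1/2,3/2]$, so the first two derivatives of $g$ are bounded by $C(1+\|e_t\|^2)$. Hence, for a small constant $c_1\le\rho_0$, the condition $K_t\|h\|\le c_1$ implies
$$\|\nabla\varphi_t(\theta^*+h)\|\le CK_t(1+\|e_t\|^2),\qquad\|\nabla^2\varphi_t(\theta^*+h)\|\le CK_t^2(1+\|e_t\|^2).\tag{5.10}$$

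For any $\theta=\theta^*+h\in\Theta$, we have $\|M_t(\theta)-M_t(\theta^*)\|\le CZ_t\|h\|$. This follows from the mean value theorem if $\|h\|\le\rho_0$, and from the bound on $M_t$ otherwise. Thus $\|H_t(\theta)^{-1/2}M_t(\theta^*)\|\le1+CK_t\|h\|$, and so
$$\frac{\det H_t(\theta^*)}{\det H_t(\theta)}\le(1+CK_t\|h\|)^{2m}.$$
Dropping the nonnegative quadratic term of $\varphi_t(\theta)$, we obtain
$$\varphi_t(\theta)-\varphi_t(\theta^*)-h^\top S_t\ge-\|e_t\|^2-CK_t\|h\|(1+\|e_t\|^2).$$
If $K_t\|h\|>c_1$, the right side is at least $-CK_t^2\|h\|^2(1+\|e_t\|^2)$. If $K_t\|h\|\le c_1$, the same lower bound for the left side follows from (5.10). Thus $\varphi_t$ satisfies (B2) with the integrable variable
$$W_t=CZ_t^{2m}(1+\|e_t\|^2).$$

The same argument applies to $\widehat\varphi_t$, with $\widehat e_t$ in place of $e_t$. Let $\zeta_t=Z_t^{m-1}\delta_t$. Since $\|\widehat A_tH_t(\theta^*)^{1/2}\|=\|\widehat A_tM_t(\theta^*)\|\le1+C\zeta_t$, we have
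$$\|\widehat e_t\|\le(1+C\zeta_t)\|e_t\|+C\zeta_t .\tag{5.11}$$
Now $Z_t^{2m}=o(t)$ a.s., so (5.6) and $\gamma>3/2$ give $\zeta_t\to0$ a.s. After enlarging the constant in $W_t$, (B2) holds for $\widehat\varphi_t$ and all large $t$.

*Condition (B3).* The quantities $\varphi_t$ and $\nabla^2\varphi_t$ are smooth functions of $Y_t$ and $(\nabla^if_t,\nabla^iM_t)_{i\le2}$ on the open set $\{\det MM^\top>0\}$. On $\{W_t\le L\}$, these arguments and their hatted versions stay in a fixed compact subset of that set. The first sequence in (B3) is therefore at most $C_L\delta'_t$.

Next, write $\widehat\varphi_t$ in the form (5.9) with the same matrix $A_t$, using $\widehat x=A_t(Y_t-\widehat f_t)$ and $\widehat N=A_t\widehat M_t$. At $\theta^*$, the pair $(\widehat x,\widehat N)$ and its gradient differ from $(x,N)$ and its gradient by at most $C\zeta_t$. For large $t$ this pair lies in $\mathcal R_t$, and the chain rule gives
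$$\|\widehat S_t-S_t\|\le CK_t\zeta_t(1+\|e_t\|^2)\le CW_t\delta_t .$$
Relation (5.7) completes the proof of (B3).

*Condition (B1) and the variance.* Given $\mathcal F_{t-1}$, the mean of $\varphi_t(\theta)-\varphi_t(\theta^*)$ is twice the Kullback–Leibler divergence of $\mathcal N(f_t(\theta^*),H_t(\theta^*))$ from $\mathcal N(f_t(\theta),H_t(\theta))$. Since $\varphi_t$ is a quadratic polynomial in $Y_t$, we may differentiate under the conditional expectation. This gives $\mathbb E(S_t\mid\mathcal F_{t-1})=0$ and
$$u^\top Fu=\mathbb E\Big[2\|A_t\partial_uf_t(\theta^*)\|^2+\operatorname{tr}\big\{(A_t\partial_uH_t(\theta^*)A_t)^2\big\}\Big].$$
So (B1) follows from (AC2). Finally, by (5.10) and independence,
$$\mathbb E\|S_0\|^2\le C\,\mathbb EZ_0^{2m}\;\mathbb E(1+\|\xi_0\|^2)^2<\infty .\qquad∎$$

#### 5.3.2 Proof of Theorem 3.2

*The model.* Take $p=m+1$ and independent noise coordinates, as follows.

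- $\xi_{t,1},\dots,\xi_{t,m-1}$ are uniform on $\{-1,1\}$.
- $\xi_{t,m}$ is standard normal.
- $\eta_t=\xi_{t,m+1}$ is symmetric, with variance one and a finite moment of order $r$. Its law is chosen below.

Let $\Theta=[-1,1]$, $\theta^*=0$ and $s_t=(1+c_0^2Y_{t-1,1}^2)^{1/2}$. The model is
$$Y_{t,1}=s_t\xi_{t,1}+\eta_t,\qquad Y_{t,i}=s_t\xi_{t,i}\quad(1<i<m),\qquad Y_{t,m}=\theta s_t+s_t^{1-m}\xi_{t,m}.$$
Then $H_t=\operatorname{diag}(1+s_t^2,s_t^2,\dots,s_t^2,s_t^{2-2m})$, whose determinant is $1+s_t^{-2}\ge1$. The Lipschitz constants of $f_\theta$ and $M_\theta$ are $O(c_0)$. For small $c_0\in(0,1/2]$, we thus have (AC1), (AC2) and $\Theta\subset\Theta(r)$. The first coordinate follows an autonomous contractive recursion, so $(s_t)$ is independent of $(\xi_{t,m})$.

*Reduction to least squares.* Up to terms free of $\theta$, $\widehat\varphi_t(\theta)=(z_t-\theta x_t)^2$. Here $(x_t,z_t)=(s_t^m,\xi_{t,m})$ for $t\ge2$, and $(x_1,z_1)=(1,s_1^{1-m}\xi_{1,m})$. Put $I(T)=\sum_{t\in T}x_t^2\ge|T|$.

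The estimator $\widehat\theta(T)$ is the projection on $[-1,1]$ of $\sum_Tx_tz_t/I(T)$. Given $(s_t)$, this ratio is centred Gaussian, with variance between $1/(2I(T))$ and $1/I(T)$ when $|T|\ge2$. The ratios on disjoint segments are conditionally independent. As $|T|\to\infty$, the projection is inactive with probability tending to one.

For $T=T_{u_n+1,n}$, we have
$$\widehat F(T)=\frac{2I(T)}{|T|},\qquad 0<\widehat G(T)=\frac4{|T|}\sum_{t\in T}x_t^2\big(z_t-\widehat\theta(T)x_t\big)^2=O_P\Big(\frac{I(T)}{|T|}\Big),$$
because least squares residuals have conditional variance at most one. Hence $1/\widehat\Omega=O_P\big(n/I(T_{u_n+1,n})\big)$.

Let $k\to\infty$ with $k\le n/2$. The conditional Gaussian law gives $\big(\widehat\theta(T_{1,k})-\widehat\theta(T_{k+1,n})\big)^{-2}=O_P(I(T_{1,k}))$. Therefore
$$\frac1{\widehat Q_{n,k}}=O_P\Big(\frac{n^2}{k^2}\,\frac{I(T_{1,k})}{I(T_{u_n+1,n})}\Big).\tag{5.12}$$

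The recursion gives $s_{t+1}\le1+s_t/2+|\eta_t|$ and $|\eta_t|\le s_t+s_{t+1}/c_0$. Applying Minkowski's inequality to the first bound, and using the second directly, we get for $u\ge1$
$$I(T_{1,k})\le C\Big(s_1^{2m}+k+\sum_{t=1}^k|\eta_t|^{2m}\Big),\qquad I(T_{u+1,n})\ge c\max_{u<t<n}|\eta_t|^{2m}.\tag{5.13}$$

*Part (i).* Choose $\kappa\in(r,2m)$ and $N_j=2^{j!}$. Let $|\eta_0|$ equal $R_j=bN_j^{1/\kappa}$ with probability $1/N_j$ for each $j\ge1$, and zero otherwise. The constant $b$ is chosen to give variance one. Then $\mathbb E|\eta_0|^r<\infty$, $\mathbb P(|\eta_0|\ge R_j)\le2/N_j$ and $R_{j-1}=N_j^{o(1)}$.

Fix an integer $L\ge2$, and take $n=LN_j$ and $k=\lfloor N_j/L\rfloor$. For large $j$, $k\ge v_n$. Consider the event that $|\eta_t|\le R_{j-1}$ for all $1\le t\le k$, and $|\eta_t|=R_j$ for some $u_n<t<n$. Its probability is at least $1-2/L-e^{-L}-o(1)$.

On this event, (5.13) bounds the expression inside $O_P$ in (5.12) by $C_L(1+s_1^{2m})N_j^{1-2m/\kappa+o(1)}$, which tends to zero. Hence, for every $c>0$,
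$$\limsup_n\mathbb P(\widehat Q_n>c)\ge1-2/L-e^{-L}.$$
Letting $L\to\infty$ proves the first claim.

For the second claim, take $n=N_j$ and $1/2<a<a'<m/\kappa$. The events
$$\Big\{\max_{1\le t\le n}|\eta_t|\le R_{j-1}\Big\}\qquad\text{and}\qquad\Big\{\max_{1<t<n}|\eta_t|\ge R_j\Big\}$$
both have probability bounded away from zero. By (5.13) and the conditional Gaussian law, so do $\{|\widehat\theta_n|>n^{-a}\}$ and $\{|\widehat\theta_n|<n^{-a'}\}$. If $c_n\widehat\theta_n$ converges in law, the first event forces $c_n=O(n^a)$ along this subsequence. The second then forces the limit to have an atom at zero.

*Part (ii).* Choose $\kappa\in(r,m)$, and let $|\eta_0|$ have a Pareto law with index $\kappa$, scaled to give variance one. Truncation at a large multiple of $k^{1/\kappa}$ gives $\sum_{t\le k}|\eta_t|^{2m}=O_P(k^{2m/\kappa})$. Also, $1/\max_{u_n<t<n}|\eta_t|=O_P(n^{-1/\kappa})$. With $k=v_n$, (5.12) and (5.13) yield
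$$1/\widehat Q_n=O_P\big((v_n/n)^{2m/\kappa-2}\big)=o_P(1).\qquad∎$$

### 5.4 Proof of the results of Section 4

#### 5.4.1 Proof of Theorem 4.1

We may assume $2\le r\le r_*$. Let primes denote derivatives of $q$ in $\lambda$. By (V), for $\lambda\ge\underline c$,
$$|q'(y,\lambda)|\le C\Big(1+\frac y\lambda\Big),\qquad|q''(y,\lambda)|\le\frac C\lambda\Big(1+\frac y\lambda\Big).\tag{5.14}$$

*Glaeser's inequality.* Let $\lambda$ be any component of $\lambda_t$ or $\widehat\lambda_t$, and let $\|\theta-\theta^*\|\le\rho_0$. Move from $\theta$ by a distance $s\le\rho_0$ in the direction opposite to the gradient. Positivity, Taylor's formula and (5.5) give
$$0\le\lambda(\theta)-s\|\nabla\lambda(\theta)\|+CZ_ts^2 .$$
Since $\lambda(\theta)\le CZ_t$, we may take $s=\rho_0\sqrt{\lambda(\theta)/(CZ_t)}$. This yields
$$\|\nabla\lambda(\theta)\|^2\le CZ_t\,\lambda(\theta).\tag{5.15}$$

*Condition (B2).* Each component contributes $q''\nabla\lambda\nabla\lambda^\top+q'\nabla^2\lambda$ to the Hessian. By (5.14) and (5.15), the Hessians of $\varphi_t$ and $\widehat\varphi_t$ are bounded by $CZ_t(1+\|Y_t\|)$ on the ball $\|\theta-\theta^*\|\le\rho_0$. By (5.5) and (5.14), the same bound holds on all of $\Theta$ for their gradients and for $|\Delta_t|$ and $|\widehat\Delta_t|$. Using Taylor's formula inside the ball and these global bounds outside it, we obtain (B2) with
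$$W_t=CZ_t(1+\|Y_t\|).$$
This variable is integrable because $r\ge2$.

*Condition (B3).* On $\{W_t\le L\}$ all the arguments stay in a compact set, so the first sequence in (B3) is at most $C_L\delta_t'$. By (5.5) and (5.14), $\|\widehat S_t-S_t\|\le CW_t\delta_t$, and (5.7) applies.

*Condition (B1).* Write $\lambda_i^*=\lambda_{t,i}(\theta^*)$. Since $q$ is affine in $y$,
$$\mathbb E\big(\Delta_t(\theta)\mid\mathcal F_{t-1}\big)=\sum_i\int_{\lambda_i^*}^{\lambda_{t,i}(\theta)}\frac{u-\lambda_i^*}{V(u)}\,du,\qquad F=\mathbb E\sum_i\frac{\nabla\lambda_{t,i}(\theta^*)\nabla\lambda_{t,i}(\theta^*)^\top}{V(\lambda_i^*)},$$
and $\mathbb E(S_t\mid\mathcal F_{t-1})=0$. Each integral is positive unless its endpoints coincide. Thus (B1) follows from (MOD2).

*Moments of the score.* By (5.14) and (5.15),
$$\|S_t\|\le CZ_t+C\sum_iY_{t,i}\sqrt{Z_t/\lambda_i^*}.$$
Set
$$\beta=\frac{2r^2}{3r-1}\in(1,2],\qquad a=\frac\beta{2r}\in(0,1).$$
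Then $a+(1-a)r=\beta$ and $a\le\beta/2$. Since $\lambda_i^*\ge\underline c$,
$$\Big(Y_{t,i}\sqrt{Z_t/\lambda_i^*}\Big)^\beta\le C\Big(Z_t^r\,\frac{Y_{t,i}}{\lambda_i^*}\Big)^a\big(Y_{t,i}^r\big)^{1-a}.$$
Conditioning on $\mathcal F_{t-1}$ gives $\mathbb E[Z_t^rY_{t,i}/\lambda_i^*]=\mathbb EZ_t^r$. By Hölder's inequality,
$$\mathbb E\|S_0\|^\beta\le C\,\mathbb EZ_0^\beta+C(\mathbb EZ_0^r)^a(\mathbb E\|Y_0\|^r)^{1-a}<\infty .$$

If $r=r_*$, then $r^2=3r-1$ and $\beta=2$, so Theorem 2.1 gives (i).

For (ii), we use the inequality of von Bahr and Esseen (1965): real martingale differences satisfy $\mathbb E|\sum X_t|^\beta\le2\sum\mathbb E|X_t|^\beta$ for $1\le\beta\le2$. It gives $\Sigma(T_{1,n})=O_P(n^{1/\beta})$. Since $1-1/\beta=\mu(r)$, Lemma 5.1(ii) and (B3) complete the proof. ∎

#### 5.4.2 Proof of Theorem 4.2

It suffices to treat $m=1$. For larger $m$, append independent i.i.d. Poisson coordinates whose mean does not depend on $\theta$.

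*Step 1: the chain.* For $j\ge1$, set
$$a_j=2\lfloor2^{j(\kappa-1)}\rfloor,\qquad b_j=2\lfloor2^{j\kappa}\rfloor+1,\qquad p_j=\tfrac14\,2^{-j\kappa(\kappa-1)},\qquad\pi_j=\frac1{b_j-1}.$$
The $a_j$ are distinct even integers, at least $4$. The $b_j$ are distinct odd integers, at least $9$. Also $\sum_jp_ja_j\le1/2$. Define a probability $\nu$ by
$$\nu(a_j)=p_j,\qquad\nu(3)=\tfrac12\Big(1-\sum_jp_j(a_j-1)\Big),\qquad\nu(1)=1-\nu(3)-\sum_jp_j .$$
The chain lives on $\{1,3\}\cup\{a_j,b_j:j\ge1\}$ and moves as follows.

- From any odd state, the next state has law $\nu$.
- From $a_j$, the next state is $b_j$ with probability $\pi_j$, and $1$ otherwise.

Every transition law has mean $2$ and gives mass at least $3/8$ to the state $1$. The chain is therefore uniformly ergodic. Its stationary version satisfies
$$\mathbb P(Y_0=a_j)\le p_j\le Ca_j^{-\kappa},\qquad\mathbb P(Y_0=b_j)\le p_j\pi_j\le Cb_j^{-\kappa}.$$
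Hence $\mathbb EY_0^r<\infty$ for $r<\kappa$. For the same reason, $\nu$ has finite variance.

*Step 2: the model.* Take $\Theta=[-1,1]$, $\theta^*=0$ and
$$\lambda_t(\theta)=2+\tanh\big(\theta\sqrt{1+Y_{t-1}}\big).$$
Write $g=\sqrt{1+y}$ and $u=\theta g$. For $i=0,1,2$,
$$\partial_y\partial_\theta^if_\theta(y)=\tfrac12g^{i-2}\big(i\tanh^{(i)}(u)+u\tanh^{(i+1)}(u)\big).$$
This is bounded, and its absolute value is at most $1/2$ when $i=0$. So (MOD1) holds with $\alpha^{(0)}_1=1/2$. Condition (MOD2) holds because $\tanh'>0$.

Only the values of $V$ on $[1,3]$ enter the contrast, so we may assume (V). The preceding proof, with $r=2$, then gives (B1)–(B3). Here $\widehat\varphi_t=\varphi_t$ for $t\ge2$, and
$$S_t=-\frac{\sqrt{1+Y_{t-1}}\,(Y_t-2)}{V(2)}.$$
Moreover, $|\nabla^2\varphi_t|$ and $|\nabla^2\widehat\varphi_t|$ are bounded on all of $\Theta$ by the integrable variable $W_t=C(1+Y_{t-1})(1+Y_t)$.

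Let $k=\lfloor n/2\rfloor$, and let $T$ be one of $T_{1,n}$, $T_{1,k}$, $T_{k+1,n}$ and $T_{1,u_n}$. Lemma 5.1(i), the mean value theorem and the uniform ergodic theorem for the dominated Hessian give
$$|T|\,\widehat\theta(T)=-\big(F^{-1}+o_P(1)\big)\big(\Sigma(T)+O_P(1)\big),\qquad\widehat F(T)=F+o_P(1).\tag{5.16}$$

*Step 3: upper bounds on the score.* Put
$$\beta=\frac{2\kappa^2}{3\kappa-1}\in(1,2),\qquad\sigma_j=2^{j(3\kappa-1)/2}.$$
The restriction of $S_t$ to $\{Y_t\notin\{b_1,b_2,\dots\}\}$ is square integrable, since its conditional second moment is at most $C(1+Y_{t-1})$. On $\{Y_t=b_j\}$ we have $Y_{t-1}=a_j$ and $|S_t|\le C\sigma_j$. This event has probability at most $p_j\pi_j\asymp\sigma_j^{-\beta}$. Thus $\mathbb P(|S_0|>x)\le Cx^{-\beta}$.

Let $x=|T|^{1/\beta}$, and split $S_t=S_t'+S_t''$ with $S_t'=S_t\mathbf 1_{\{|S_t|\le x\}}$. The tail bound gives
$$\sum_{t\in T}\mathbb E(S_t')^2\le Cx^2,\qquad\sum_{t\in T}\mathbb E|S_t''|\le Cx .$$
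Centring both parts conditionally gives the first bound below. The inequality $\sum S_t^2\le\sum(S_t')^2+(\sum|S_t''|)^2$ gives the second:
$$\Sigma(T)=O_P(|T|^{1/\beta}),\qquad\sum_{t\in T}S_t^2=O_P(|T|^{2/\beta}).\tag{5.17}$$

*Step 4: a matching lower bound.* Let $U_n$ be either $\Sigma(T_{1,n})$ or $\Sigma(T_{1,k})-\frac kn\Sigma(T_{1,n})$. In both cases, $S_1,\dots,S_k$ have a common coefficient $w\ge1/2$. We show that
$$1/|U_n|=O_P(n^{-1/\beta}).\tag{5.18}$$

Fix $L\ge1$, and let $j=j(n)$ be the largest index with $np_j\pi_j\ge L$. Then $j\to\infty$ and $\sigma_j\ge c(n/L)^{1/\beta}$. Let
$$\mathcal N=\{2\le t\le k-1:\ Y_{t-1}=a_j\}.$$
Whatever the past, one of the next two states equals $a_j$ with probability at least $p_j$. So $|\mathcal N|$ stochastically dominates a binomial variable with parameters $\lfloor(k-2)/2\rfloor$ and $p_j$. Since $np_j\ge L/\pi_j\to\infty$, we have $|\mathcal N|\ge np_j/5$ with probability tending to one.

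Condition on the path $(Y_0,\dots,Y_n)$ with its entries at the times in $\mathcal N$ replaced by $1$. This modified path determines $\mathcal N$. The states $1$ and $b_j$ have the same transition law. Therefore the indicators of $\{Y_t=b_j\}$, $t\in\mathcal N$, are conditionally independent Bernoulli variables with parameter $\pi_j$.

No two times in $\mathcal N$ are adjacent, so $U_n$ is an affine function of these indicators. Changing $Y_t$ from $1$ to $b_j$ affects only $S_t$ and $S_{t+1}$. It increases $-V(2)U_n$ by
$$w\Big\{\sqrt{1+a_j}\,(b_j-1)+\big(\sqrt{1+b_j}-\sqrt2\big)(Y_{t+1}-2)\Big\}\ge c\sigma_j,$$
where we used $Y_{t+1}\ge1$.

We now apply the Kolmogorov–Rogozin inequality (Rogozin (1961)). If $N$ independent variables each give mass at most $1-\pi$ to every interval of length $\ell$, then their sum gives mass at most $C(N\pi)^{-1/2}$ to every such interval. Taking $\ell$ to be a small multiple of $\sigma_j$, we obtain
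$$\limsup_n\mathbb P\big(|U_n|\le c(n/L)^{1/\beta}\big)\le CL^{-1/2}.$$
The constants do not depend on $L$, so (5.18) follows.

*Step 5: conclusion.* By (5.16) and (5.17), each of $n\widehat\theta_n$ and $D_k$ equals $-F^{-1}U_n+o_P(n^{1/\beta})$ for the corresponding choice of $U_n$. Since $1-1/\beta=\mu(\kappa)<1/2$, (5.17) and (5.18) prove (i). They also give $D_k^{-2}=O_P(n^{-2/\beta})$.

Let $T=T_{1,u_n}$. No $\nabla\widehat\varphi_t$ vanishes, because $\widehat\lambda_t\in(1,3)$ while $Y_t\notin(1,3)$. Using $\operatorname{av}_TW^2\le u_n(\operatorname{av}_TW)^2=O_P(u_n)$, (5.16) and (5.17), we get
$$0<\widehat G(T)\le2\operatorname{av}_T\widehat S^2+2\,\widehat\theta(T)^2\operatorname{av}_TW^2=O_P(u_n^{2/\beta-1}).$$
Since $\widehat\Omega\ge\widehat F(T)^2/(2\widehat G(T))$ and $\beta<2$, it follows that
$$\frac1{\widehat Q_n}\le\frac n{D_k^2\,\widehat\Omega}=O_P\big((u_n/n)^{2/\beta-1}\big)=o_P(1).$$
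This proves (ii). ∎

#### 5.4.3 Proof of Proposition 4.3

By the results under $\mathrm H_0$, $\widehat\theta(T_{1,t^*})\to\theta_1^*$ in probability, and the first term of $\widehat\Omega$ has a positive definite limit. The second term is positive semidefinite. As $\widehat Q_n\ge\widehat Q_{n,t^*}$ for large $n$, it suffices to show that $\widehat\theta(T_{t^*+1,n})\to\theta_2^*$ in probability.

Let $\Psi_t$, $\varphi_t$, $Z_t$ and $W_t$ now refer to $(Y^{(2)},\theta_2^*)$, while hatted quantities are computed from the observed sample. Write $t=t^*+s$ with $s\ge1$. Only lags $k\ge s$ differ between the two pasts. Applying (5.6) to both processes gives
$$\|\widehat\Psi_t-\Psi_t\|_\Theta\le\Lambda_ns^{1-\gamma},\qquad\Lambda_n=O_P(1).$$

Fix $A$ and work on $\{\Lambda_n\le A\}$, allowing constants to depend on $A$. Then $\|\widehat\Psi_t\|_\Theta\le CZ_t$. Put $\zeta'_s=Z_t^{m-1}s^{1-\gamma}$ for causal processes and $\zeta'_s=0$ for count processes. We have
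$$\inf_\Theta\widehat\Delta_t\ge-C(1+\zeta'_s)^2W_t,\qquad\mathbf 1_{\{W_t\le L\}}\|\widehat\varphi_t-\varphi_t\|_\Theta\le C_Ls^{1-\gamma}.$$
For count processes, the first bound follows from (5.14). For causal processes, it follows from (5.11) and
$$\widehat\Delta_t\ge-\|\widehat e_t\|^2-\log\big(\det\widehat H_t(\theta_2^*)/\underline H\big).$$
The second bound follows from the compactness argument used for (B3).

The right sides depend only on $s$ and on $Y^{(2)}$ shifted by $t^*$, and $\zeta_s'\to0$ a.s. Hence (5.2) holds with a negligible sequence, indexed by $s$, whose law does not depend on $n$. The proof of Lemma 5.1(i) then gives, for every $\varepsilon>0$,
$$\mathbb P\big(\|\widehat\theta(T_{t^*+1,n})-\theta_2^*\|>\varepsilon,\ \Lambda_n\le A\big)\to0 .$$
Letting $A\to\infty$ completes the proof. ∎
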